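# SHORT KRAUS REPRESENTATIONS OF THE OBJECTIVE IN CONVEX QUADRATIC SEMIDEFINITE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several interior-point algorithms for convex quadratic semidefinite optimization are stated for operators $\Omega(X)=\sum_{i=1}^l H_i^TXH_i$ with $l\le n^2$. We ask what this assumption excludes, and how many terms are needed, when the equality constraints may be used to rewrite the objective. We characterize the constraint systems for which every convex quadratic objective can be rewritten with a self-adjoint positive semidefinite operator of this form. All bounded feasible sets qualify, and for them $(1-1/\sqrt2+o(1))n^2$ symmetric or skew-symmetric matrices $H_i$ suffice. For such matrices the constant is optimal whenever there are $o(n^2)$ constraints. If one constraint matrix is positive definite, the others are generic, and a fraction $\beta$ of the dimensions remains free, then the optimal constant is $1-\sqrt{1-\beta^2/2}$. In this last result, semidefiniteness is required only on the feasible directions. Both constants are halved if the $H_i$ are arbitrary and only the objective has to be reproduced.

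**Keywords:** convex quadratic semidefinite optimization; Kraus representation; sums of squares; Hurwitz–Radon identities.

## 1. Introduction

We study the convex quadratic semidefinite optimization (CQSDO) problem

$$
(P)\qquad \min\Big\{C\bullet X+\tfrac12X\bullet\Omega(X):\ A_i\bullet X=b_i,\ i=1,\dots,m,\ X\succeq0\Big\},
$$

whose dual constraints are

$$
\sum_{i=1}^m y_iA_i-\Omega(X)+S=C,\qquad S\succeq0 .
$$

The matrices $A_i$ and $C$ lie in the space $\mathbf S^n$ of real symmetric matrices, $A\bullet B=\mathrm{Tr}(AB)$, and $\Omega$ is a self-adjoint positive semidefinite operator on $\mathbf S^n$. Li, Cao and Chen [13], following Wang and Bai [19] and Zhang [21], state their corrector-predictor algorithm for operators

$$
\Omega(X)=\sum_{i=1}^lH_i^TXH_i,\qquad H_i\in\mathbb R^{n\times n},\quad l\le n^2. \tag{1}
$$

We call such an expression a *Kraus sum*, after the representation of completely positive maps [3].

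**Remark 1.** Condition (1) and semidefiniteness are independent. If $H=\mathrm{diag}(1,-1)$ and $X$ has zero diagonal, then $X\bullet HXH=-X\bullet X$. So, contrary to a statement in [13], semidefiniteness has to be assumed separately. Conversely, a Kraus sum maps positive semidefinite matrices to positive semidefinite matrices. Hence the semidefinite operator $X\mapsto(B\bullet X)B$ is not a Kraus sum when $B$ is indefinite.

Interior-point methods also exist for general $\Omega$ [12], [18], so (1) is a modelling assumption. The problem $(P)$, however, sees $\Omega$ only on the feasible set, and many operators define the same problem. This suggests two questions that we have not found in the literature. Does (1) exclude any *problems*, as opposed to operators? If it does not, how small can $l$ be made?

The closest earlier work concerns sums of squares. Kraus sums correspond to sums of squares of bilinear forms [4], and every operator becomes a Kraus sum after a large multiple of $X\mapsto\mathrm{Tr}(X)E$ is added, where $E$ is the identity matrix (compare [9]). The rank reduction of Choi, Lam and Reznick [5], Barvinok [1] and Pataki [14] then gives about $\sqrt2\,d$ terms on a bounded feasible set of dimension $d$. With few constraints this is $(1/\sqrt2+o(1))n^2$, the best bound that we could extract from earlier results. The maximal length of a biquadratic sum of squares is under active study [7], [20], [22]. Typical lengths of forms were investigated by Scheiderer [15], and Chua et al. [6] ask for the generic length of biquadratic forms. These quantities do not answer our second question. We need short representations of *all* forms near the very special form $|u|^2|v|^2$, whereas a typical length only describes some open set.

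This paper answers the first question completely and the second asymptotically, in the following sense. Put

$$
\phi(\beta)=1-\sqrt{1-\beta^2/2},\qquad \gamma=\phi(1)=1-1/\sqrt2\approx0.293 .
$$

We characterize the constraint systems for which (1) excludes no convex objective, and these include all bounded feasible sets (Theorem 3.1). On a bounded feasible set, $(\gamma+o(1))n^2$ symmetric or skew-symmetric matrices $H_i$ suffice, and the iterates of the algorithm in [13] are unchanged (Theorem 5.2 and Lemma 2.1). For such matrices $\gamma$ is optimal when $m=o(n^2)$ (Corollary 5.3).

If $A_1\succ0$ and the other constraints are generic, the optimal constant is $\phi(\beta)$, where $\beta$ is the fraction of free dimensions (Theorem 5.4). Here the new operator is only required to be semidefinite on the feasible directions. For small $\beta$, this replaces the constant $\beta/\sqrt2$ of rank reduction by about $\beta^2/4$.

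The main step is an identity $|u|^2|v|^2=\sum_i(u^TH_iv)^2$ that is short and can be perturbed in every direction. We build it from the Hurwitz–Radon identities and a tensor covering lemma. The latter is a case of the theorem of He, Li, Sun and Zhang [10] that Shearer's bound [17] is tight for the quantum local lemma.

Section 2 collects the definitions and elementary tools. Section 3 treats the first question. The identity is constructed in Section 4, and the terms are counted in Section 5. Section 6 lists what remains open.

## 2. Preliminaries

### 2.1. Equivalent objectives

We assume that $(P)$ is feasible and that the $A_i$ are linearly independent. Let

$$
N=\frac{n(n+1)}2,\qquad \mathcal A=\mathrm{span}\{A_1,\dots,A_m\},\qquad \mathcal L=\mathcal A^\perp,\qquad d=\dim\mathcal L=N-m .
$$

The feasible set is bounded if and only if $\mathcal L$ contains no nonzero positive semidefinite matrix. By separation, this holds if and only if $\mathcal A$ contains a positive definite matrix.

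**Lemma 2.1.** *Let $\Omega'$ be self-adjoint with $X\bullet\Omega'(X)=X\bullet\Omega(X)$ for all $X\in\mathcal L$. Let $X^0$ be feasible and put $C'=C+(\Omega-\Omega')(X^0)$. Then the objectives given by $(C,\Omega)$ and $(C',\Omega')$ differ by a constant on the feasible set. The two problems have the same feasible pairs $(X,S)$ and the same corrector and predictor directions $(\Delta X,\Delta S)$.*

**Proof.** Polarization gives $(\Omega'-\Omega)(\mathcal L)\subseteq\mathcal A$. At a feasible $X$ the two gradients differ by $(\Omega'-\Omega)(X-X^0)\in\mathcal A$. This proves the claims on the objectives and the feasible pairs. The Newton systems involve $\Omega$ only through the conditions $\Delta X\in\mathcal L$ and $\Delta S-\Omega(\Delta X)\in\mathcal A$, which are unchanged. ∎

So only the restriction of the quadratic term to $\mathcal L$ matters. A *representation* of a quadratic form $Q$ on $\mathcal L$ is a tuple $(H_1,\dots,H_l)$ of real matrices with

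$$
Q(X)=\sum_{i=1}^lX\bullet H_i^TXH_i,\qquad X\in\mathcal L .
$$

It is *admissible* if its Kraus sum is self-adjoint and positive semidefinite on all of $\mathbf S^n$. A tuple is *split of type $(p,q)$* if it consists of $p$ symmetric and $q$ skew-symmetric matrices. In a split tuple every term is self-adjoint.

**Lemma 2.2.** *If $Q$ has a representation with $l$ terms, then it has a split one of type $(l,l)$. If it has a split representation of type $(p,q)$, then it has one with $\max\{p,q\}$ terms. A self-adjoint Kraus sum with $l$ terms equals, as an operator, a split Kraus sum of type $(l,l)$.*

**Proof.** Write $H=H'+H''$ with $H'$ symmetric and $H''$ skew-symmetric. Since $XH'X$ is symmetric, $\mathrm{Tr}(XH'XH'')=0$, and therefore

$$
X\bullet H^TXH=X\bullet H'XH'+X\bullet (H'')^TXH''.
$$

Reading this in both directions gives the first two claims. The third follows because a self-adjoint operator is determined by its quadratic form. ∎

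### 2.2. Biquadratic forms

For $u,v\in\mathbb R^n$, write $H(u,v)=u^THv$ and $A[u]=u^TAu$. Let $\mathcal B$ be the space of forms of degree two in $u$ and degree two in $v$. The map

$$
\Omega\mapsto f_\Omega(u,v)=\Omega(uu^T)\bullet vv^T
$$

is a linear bijection from the operators on $\mathbf S^n$ to $\mathcal B$. It sends

$$
\sum_iH_i^TXH_i\ \text{ to }\ \sum_iH_i(u,v)^2,\qquad (A\bullet X)B\ \text{ to }\ A[u]B[v].
$$

The adjoint corresponds to $f^*(u,v)=f(v,u)$. We put $\mathcal B_s=\{f\in\mathcal B:f=f^*\}$.

For a set $\mathcal U\subseteq\mathbb R^{n\times n}$, let $\mathcal I(\mathcal U)$ be the span of the forms $H(u,v)K(u,v)$ with $H\in\mathcal U$ and $K\in\mathbb R^{n\times n}$. For a subspace $\mathcal W\subseteq\mathbf S^n$, let $\mathcal J(\mathcal W)$ be the span of the forms $W[u]B[v]$ and $B[u]W[v]$ with $W\in\mathcal W$ and $B\in\mathbf S^n$. If $f_\Omega\in\mathcal J(\mathcal A)$, then $X\bullet\Omega(X)=0$ on $\mathcal L$.

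The next lemma is a simple form of the known fact that the identity is an interior point of the separable cone [9].

**Lemma 2.3.** *Let $A\succ0$ and $f\in\mathcal B$. For some $t>0$, the form $f+tA[u]A[v]$ is a finite sum of products $P[u]P'[v]$ with $P,P'\succeq0$.*

**Proof.** The form $f$ is a finite sum of products $B[u]B'[v]$. For each of them, choose $\kappa>0$ with $\kappa A\pm B\succeq0$ and $\kappa A\pm B'\succeq0$. Then

$$
B[u]B'[v]+\kappa^2A[u]A[v]=\tfrac12(\kappa A+B)[u]\,(\kappa A+B')[v]+\tfrac12(\kappa A-B)[u]\,(\kappa A-B')[v].
$$

Adding these identities proves the lemma. ∎

We use the Hurwitz–Radon theorem in the following form (see [16]). *For $s\ge1$, $\xi\in\mathbb R^{2s}$ and $\zeta\in\mathbb R^{2^s}$, the product $|\xi|^2|\zeta|^2$ is a sum of $2^s$ squares of real bilinear forms.* It has a standard consequence (see, e.g., [11]).

**Lemma 2.4.** *For $P,P'\succeq0$ of order $n\ge2$, the form $P[u]P'[v]$ is a sum of at most $\eta(n)$ squares of bilinear forms, where $\eta(n)=O(n^2/\log n)$.*

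**Proof.** After substituting $P^{1/2}u$ and $P'^{1/2}v$, it suffices to treat $|u|^2|v|^2$. Take $s=\lceil\log_2n\rceil$ and cut $u$ into groups of at most $2s$ coordinates. This gives $\eta(n)=2^s\lceil n/(2s)\rceil$. ∎

## 3. The scope of the Kraus form

Call a subspace $\mathcal L\subseteq\mathbf S^n$ *universal* if every positive semidefinite quadratic form on $\mathcal L$ has an admissible representation. The zero subspace is universal, also when $n=0$. The following test resembles facial reduction [2]. It terminates because its last case lowers $n$.

**Theorem 3.1.** *Let $\mathcal R=\{X\in\mathcal L:X\succeq0\}$ be the recession cone of the feasible set.*

*(a) If $\mathcal R=\{0\}$, then $\mathcal L$ is universal.*

*(b) If $\mathcal R$ contains two linearly independent matrices, then $\mathcal L$ is not universal.*

*(c) Let $\mathcal R$ be the ray spanned by $R\neq0$. Let the columns of $Z$ form a basis of $\ker R$, and put $\mathcal L'=\{Z^TXZ:X\in\mathcal L\}$. Then $\mathcal L$ is universal if and only if $\dim\mathcal L'=\dim\mathcal L-1$ and $\mathcal L'$ is universal.*

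**Proof.** (a) Extend the given form to a self-adjoint positive semidefinite operator $\Omega$, and take $A\succ0$ in $\mathcal L^\perp$. By Lemmas 2.3 and 2.4, $\Omega(X)+t(A\bullet X)A$ is a Kraus sum for some $t>0$. It is self-adjoint and positive semidefinite, and it agrees with $\Omega$ on $\mathcal L$.

(b) Let $R_1,R_2\in\mathcal R$ be independent, and choose a linear functional $\ell$ on $\mathcal L$ with $\ell(R_1)=1$ and $\ell(R_2)=-1$. The Kraus sum $\Omega$ of an admissible representation of $\ell^2$ would satisfy $\Omega(R_1)\bullet R_2=-1$. This is impossible, since $\Omega(R_1)\succeq0$.

(c) Suppose that $\mathcal L$ is universal. Let $Q$ be positive semidefinite on $\mathcal L$ with $Q(R)=0$, and let $\Omega$ be the Kraus sum of an admissible representation $(H_i)$ of $Q$. Semidefiniteness and $R\bullet\Omega(R)=0$ imply $\Omega(R)=0$. By self-adjointness,

$$
\sum_iH_i^TRH_i=\sum_iH_iRH_i^T=0 .
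$$

All summands are positive semidefinite, so $RH_i=RH_i^T=0$. Hence $H_i=ZK_iZ^T$ for some matrices $K_i$, and

$$
\Omega(X)=Z\,\Omega'(Z^TXZ)\,Z^T,\qquad \Omega'(Y)=\sum_iK_i^TYK_i. \tag{2}
$$

The map $X\mapsto Z^TXZ$ is onto, so $\Omega'$ is self-adjoint and positive semidefinite. Taking a form $Q$ whose kernel is exactly $\mathbb RR$, we see that $X\mapsto Z^TXZ$ has kernel $\mathbb RR$ on $\mathcal L$. Thus $\dim\mathcal L'=\dim\mathcal L-1$. Every positive semidefinite form on $\mathcal L'$ pulls back to a form $Q$ with $Q(R)=0$, so (2) shows that $\mathcal L'$ is universal.

Conversely, assume the two conditions, and let $Q$ be positive semidefinite on $\mathcal L$. If $Q(R)=0$, then $Q$ descends to $\mathcal L/\mathbb RR\cong\mathcal L'$, and (2) lifts an admissible representation from $\mathcal L'$.

If $Q(R)>0$, put $\ell(X)=Q(R,X)/\sqrt{Q(R)}$, where $Q(\cdot,\cdot)$ is the polarization. By the Cauchy–Schwarz inequality, $Q-\ell^2$ is positive semidefinite. It vanishes at $R$, so it has an admissible representation. The subspace $\ker\ell$ contains no nonzero positive semidefinite matrix, so it is orthogonal to some $B\succ0$. After a positive rescaling, $B\bullet X=\ell(X)$ on $\mathcal L$. By Lemma 2.4, $X\mapsto(B\bullet X)B$ is a Kraus sum, and it gives an admissible representation of $\ell^2$. Joining the two tuples completes the proof. ∎

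**Remark 2.** The set $\{X\in\mathbf S^2:X\succeq0,\ X_{22}=1\}$ fails the dimension condition in (c). The proof shows that the objective $X_{12}^2$ on this set has no admissible representation.

## 4. Construction of a perturbable identity

### 4.1. Covering a tensor product

Let $F_1,\dots,F_\nu$ be nonzero finite-dimensional real vector spaces. For a subspace $L\subseteq F_i\otimes F_j$, let $L^{ij}\subseteq F_1\otimes\dots\otimes F_\nu$ be the tensor product of $L$ with all the other factors.

We call a family of nonnegative rationals $r_{ij}=r_{ji}$, $i\ne j$, *covering* if there are such spaces and subspaces $L_{ij}\subseteq F_i\otimes F_j$ with

$$
\dim L_{ij}\le r_{ij}\dim F_i\dim F_j,\qquad \sum_{i<j}L_{ij}^{ij}=F_1\otimes\dots\otimes F_\nu .
$$

Replacing $F_i$ by $F_i\otimes\mathbb R^{c_i}$ and $L_{ij}$ by $L_{ij}\otimes\mathbb R^{c_i}\otimes\mathbb R^{c_j}$ preserves both conditions. So each $\dim F_i$ may be replaced by any positive multiple.

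We shall repeatedly use the following principle. If subspaces are given by spanning vectors, then the condition that their extensions span the whole space is the nonvanishing of some minor. Finitely many such conditions can be met simultaneously if each can be met separately.

The two lemmas below are a case of the tightness theorem in [10], and the idea of splitting one tensor factor is taken from there. We include the proofs to have the exact real statement.

**Lemma 4.1.** *Let $\sigma_i\in(0,1]$ and $\lambda_i\ge0$, $i<\nu$, be rationals with $\sum_i\lambda_i=1$ and $\lambda_i(1-\sigma_i)\le r_{i\nu}$. Let $r^{(i)}$ be the family obtained by deleting the index $\nu$ and dividing every $r_{ij}$ by $\sigma_i$. If all $r^{(i)}$ are covering, then $(r_{ij})$ is covering.*

**Proof.** Take all $F_j=\mathbb R^k$. Choose $k$ so that all $\sigma_ik$ and $\lambda_ik$ are integers, and so that each $r^{(i)}$ is realized with its $i$th space of dimension $\sigma_ik$ and its other spaces of dimension $k$. Write

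$$
F_i=F_i'\oplus F_i'',\quad \dim F_i''=\sigma_ik,\qquad F_\nu=\bigoplus_{i<\nu}G_i,\quad \dim G_i=\lambda_ik .
$$

For $j<j'<\nu$, let $L_{jj'}$ be spanned by $\lfloor r_{jj'}k^2\rfloor$ vectors. Consider the condition

$$
\sum_{j<j'<\nu}L_{jj'}^{jj'}+F_1\otimes\dots\otimes F_i'\otimes\dots\otimes F_{\nu-1}=F_1\otimes\dots\otimes F_{\nu-1}. \tag{3}
$$

For each $i$, a realization of $r^{(i)}$ with $F_i''$ as its $i$th space satisfies (3) within the allowed dimensions. Hence one choice satisfies (3) for all $i$.

Put $L_{i\nu}=F_i'\otimes G_i$, which has dimension $(1-\sigma_i)\lambda_ik^2\le r_{i\nu}k^2$. Tensoring (3) with $G_i$ and summing over $i$ gives the whole space. ∎

**Lemma 4.2.** *Let $0\le\alpha<1$ and $\phi(1-\alpha)\le r<1$ be rational. Then the family*

$$
r_{12}=r_{34}=\alpha,\qquad r_{13}=r_{14}=r_{23}=r_{24}=r
$$

*is covering.*

**Proof.** We first show that a family on three indices is covering if its entries sum to at least one. This is clear if some entry is at least one. Otherwise relabel so that $0<r_{12}<1$, and apply Lemma 4.1 with $\sigma_1=\sigma_2=r_{12}$ and $\lambda_i=r_{i3}/(r_{13}+r_{23})$. Each reduced family is the single entry $1$, which is covering.

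Now consider the family in the lemma, and note that $r>0$. If $\alpha+2r\ge1$, the first three indices already cover. Otherwise put

$$
s=1-\alpha-2r>0,\qquad w=2r(1-r)+\alpha(1-\alpha).
$$

Then $w-s=4r-2r^2-(1-\alpha)^2$, and this is nonnegative because $r\ge\phi(1-\alpha)$. Choose

$$
\sigma_1=\sigma_2=\frac{\alpha+r}{1-r},\quad \sigma_3=\frac{2r}{1-\alpha},\qquad
\lambda_1=\lambda_2=\frac{r(1-r)}w,\quad \lambda_3=\frac{\alpha(1-\alpha)}w .
$$

The entries of each $r^{(i)}$ sum to one, so $r^{(i)}$ is covering. Moreover $\lambda_i(1-\sigma_i)=r_{i4}\,s/w\le r_{i4}$. The result follows from Lemma 4.1. ∎

### 4.2. A symmetric covering of fixed size

The six subspaces in Lemma 4.2 are unrelated. We need four of them to be one transposition-invariant space, and the other two to be a second such space. We identify $\mathbb R^n\otimes\mathbb R^n$ with $\mathbb R^{n\times n}$.

**Lemma 4.3.** *Let $\alpha,r$ be as in Lemma 4.2, and let $J\ge4$ be an integer. For some $n_0$ there are transposition-invariant subspaces $\mathcal U_0,\mathcal W_0\subseteq\mathbb R^{n_0\times n_0}$ with $\dim\mathcal U_0\le(r+3/J)n_0^2$, $\dim\mathcal W_0\le\alpha n_0^2$ and*

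$$
\mathcal U_0^{13}+\mathcal U_0^{14}+\mathcal U_0^{23}+\mathcal U_0^{24}+\mathcal W_0^{12}+\mathcal W_0^{34}=(\mathbb R^{n_0})^{\otimes4}. \tag{4}
$$

**Proof.** Realize Lemma 4.2 with four spaces of the same dimension $k$. Put $n_0=Jk$ and write $\mathbb R^{n_0}=F_1\oplus\dots\oplus F_J$, where each $F_a$ is a copy of $\mathbb R^k$. For $a<b$, let $U_{ab},W_{ab}\subseteq F_a\otimes F_b$ be spanned by $\lfloor rk^2\rfloor$ and $\lfloor\alpha k^2\rfloor$ vectors, respectively. Put $U_{ba}=U_{ab}^T$ and $W_{ba}=W_{ab}^T$.

For four distinct indices $a_1,\dots,a_4$, the subspaces

$$
U_{a_1a_3},\quad U_{a_1a_4},\quad U_{a_2a_3},\quad U_{a_2a_4},\quad W_{a_1a_2},\quad W_{a_3a_4}
$$

can be chosen independently of one another. By Lemma 4.2, they can be made to cover the block $F_{a_1}\otimes F_{a_2}\otimes F_{a_3}\otimes F_{a_4}$. Fix one choice that works for all such quadruples.

For $\xi\in\mathbb R^k$, let $\xi_a$ be its copy in $F_a$, and let $D=\{\xi_1+\dots+\xi_J:\xi\in\mathbb R^k\}$. Define

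$$
\mathcal W_0=\sum_{a\ne b}W_{ab},\qquad
\mathcal U_0=\sum_{a\ne b}U_{ab}+\sum_aF_a\otimes F_a+D\otimes\mathbb R^{n_0}+\mathbb R^{n_0}\otimes D .
$$

These spaces are transposition-invariant and satisfy the dimension bounds. Let $\mathcal T$ be the left-hand side of (4). We show in three steps that $\mathcal T$ contains every block.

First let $a_1\ne a_2$ and $a_3\ne a_4$. If all four indices are distinct, the block lies in $\mathcal T$ by our choice. Otherwise one of $a_1,a_2$ equals one of $a_3,a_4$, and a summand $F_a\otimes F_a$ covers the block.

Next let $a_1=a_2=a$ and $a_3\ne a_4$. For $\zeta\in F_a\otimes F_{a_3}\otimes F_{a_4}$ we have

$$
\xi_a\otimes\zeta=\Big(\sum_b\xi_b\Big)\otimes\zeta-\sum_{b\ne a}\xi_b\otimes\zeta .
$$

The first term lies in $\mathcal U_0^{13}$, and the others lie in $\mathcal T$ by the first step. Thus $\mathcal T$ contains all blocks with $a_3\ne a_4$.

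Finally, the same argument in the third factor, with $\mathbb R^{n_0}\otimes D$, gives the blocks with $a_3=a_4$. ∎

### 4.3. Completion to an identity

We now repeat $\mathcal U_0$ periodically. The periodicity allows the squares of a basis to be completed to a multiple of $|u|^2|v|^2$ with only $o(n^2)$ further squares.

**Lemma 4.4.** *Let $\alpha\in[0,1)$ be rational and $0<\varepsilon<1$. For all sufficiently large $n$ and every $A\succ0$, there are a split tuple $H^0=(H_i^0)$ of type $(p,q)$ and a subspace $\mathcal W\subseteq\mathbf S^n$ such that*

$$
p,q\le\tfrac12\big(\phi(1-\alpha)+\varepsilon\big)n^2,\qquad \dim\mathcal W\le(1+\varepsilon)\alpha N,
$$

$$
\sum_iH_i^0(u,v)^2=A[u]A[v],\qquad \mathcal I(H^0)+\mathcal J(\mathcal W)=\mathcal B. \tag{5}
$$

**Proof.** The substitution $(u,v)\mapsto(A^{1/2}u,A^{1/2}v)$ reduces the claim to $A=E$. Choose a rational $r$ and an integer $J\ge4$ with

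$$
\phi(1-\alpha)\le r<1,\qquad r+3/J<\phi(1-\alpha)+\varepsilon,
$$

and fix the data of Lemma 4.3. Put $c=\lceil n/n_0\rceil$ and $n'=cn_0$. We first work with matrices of order $n'$.

Let $\mathcal U$ consist of the $c\times c$ block matrices with all blocks in $\mathcal U_0$. Define $\widetilde{\mathcal W}$ in the same way from $\mathcal W_0$, and put $\mathcal W=\widetilde{\mathcal W}\cap\mathbf S^{n'}$. A symmetric or skew-symmetric block matrix is determined by $c(c+1)/2$ of its blocks. Hence the symmetric and skew-symmetric parts of $\mathcal U$ have dimension at most $(r+3/J)n_0^2c(c+1)/2$ each, and $\dim\mathcal W\le\alpha n_0^2c(c+1)/2$.

Applying (4) to each of the $c^4$ blocks shows that (4) also holds for $\mathcal U$ and $\widetilde{\mathcal W}$. The map

$$
T\mapsto\sum T_{i_1i_2i_3i_4}u_{i_1}u_{i_2}v_{i_3}v_{i_4}
$$

from 4-tensors to $\mathcal B$ is onto. It sends the first four summands of (4) into $\mathcal I(\mathcal U)$. It sends the last two into $\mathcal J(\mathcal W)$, since $\widetilde{\mathcal W}$ is transposition-invariant. Therefore

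$$
\mathcal I(\mathcal U)+\mathcal J(\mathcal W)=\mathcal B. \tag{6}
$$

Write $u=(u^1,\dots,u^c)$ and $v=(v^1,\dots,v^c)$ with blocks in $\mathbb R^{n_0}$. Let $g(u,v)$ be the squared Frobenius norm of the orthogonal projection of $uv^T$ onto $\mathcal U$, and define $g_0$ likewise from $\mathcal U_0$. Then

$$
g(u,v)=\sum_{a,b=1}^cg_0(u^a,v^b).
$$

Also, $g$ is the sum of the squares of any orthonormal basis of $\mathcal U$. We choose a basis of symmetric and skew-symmetric matrices.

By Lemma 2.3, there are $t>0$, an integer $\omega$ and matrices $P_j,P_j'\succeq0$ of order $n_0$, all independent of $c$, such that

$$
t|\xi|^2|\zeta|^2-g_0(\xi,\zeta)=\sum_{j=1}^\omega P_j[\xi]P_j'[\zeta].
$$

Substituting $(\xi,\zeta)=(u^a,v^b)$ and summing over $a,b$ gives

$$
t|u|^2|v|^2-g(u,v)=\sum_{j=1}^\omega\Big(\sum_aP_j[u^a]\Big)\Big(\sum_bP_j'[v^b]\Big). \tag{7}
$$

The right-hand side has only $\omega$ products of positive semidefinite forms. By Lemma 2.4, it is a sum of $\omega\eta(n')=o(n^2)$ squares. The left-hand side lies in $\mathcal B_s$, so by Lemma 2.2 it is the sum of squares of a split tuple with $o(n^2)$ members.

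Join this tuple to the basis of $\mathcal U$ and divide all matrices by $\sqrt t$. The resulting tuple satisfies (5) in order $n'$, by (6) and (7).

Finally, set the last $n'-n<n_0$ coordinates of $u$ and $v$ to zero. This replaces each matrix by its leading principal submatrix of order $n$. It preserves (5) and the symmetry types, and it does not increase $\dim\mathcal W$. Since $n_0^2c(c+1)=(1+o(1))n^2$, the stated bounds hold for large $n$. ∎

**Remark 3.** For $\alpha=0$, equation (6) is dual to the condition studied by Dastidar, Weicht and Wein [8] in the case of no planted matrices. They establish it for generic $\mathcal U$ of dimension $(1/2+o(1))n^2$, and their experiments indicate the threshold $\gamma n^2$. For our purpose a generic $\mathcal U$ is not enough, because (7) uses periodicity.

### 4.4. Perturbing the identity

**Lemma 4.5.** *Let a split tuple $H^0$ of type $(p,q)$ and a subspace $\mathcal W$ satisfy (5). For every $f\in\mathcal B_s$ and all sufficiently large $t$, there is a split tuple $(H_i)$ of type $(p,q)$ with*

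$$
f+tA[u]A[v]-\sum_iH_i(u,v)^2\in\mathcal J(\mathcal W).
$$

**Proof.** Consider the polynomial map

$$
\Phi(H,g)=\sum_iH_i(u,v)^2+g\in\mathcal B_s,
$$

where $H$ is split of type $(p,q)$ and $g\in\mathcal J(\mathcal W)\cap\mathcal B_s$. Write $(H_i^0)^T=e_iH_i^0$ with $e_i=\pm1$.

By (5), every $h\in\mathcal B_s$ has the form $\sum_iH_i^0(u,v)K_i(u,v)+g$ with $g\in\mathcal J(\mathcal W)$. Averaging with $h^*$ gives

$$
h=\sum_iH_i^0(u,v)\,\frac{K_i+e_iK_i^T}2(u,v)+\frac{g+g^*}2 .
$$

The matrix $K_i+e_iK_i^T$ has the symmetry type of $H_i^0$. So the derivative of $\Phi$ at $(H^0,0)$ is onto, and the image of $\Phi$ contains a neighborhood of $A[u]A[v]$ in $\mathcal B_s$. It therefore contains $A[u]A[v]+f/t$ for large $t$. The image is invariant under multiplication by positive numbers, which proves the lemma. ∎

## 5. The number of terms

Let $l_o(\mathcal L)$ be the least $l$ such that every positive semidefinite form on $\mathcal L$ has a representation with at most $l$ terms. Define $l_s(\mathcal L)$ in the same way for split representations, and $l_a(\mathcal L)$ for representations that are both split and admissible. The value $\infty$ is allowed. By the definitions and Lemma 2.2,

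$$
l_s\le l_a,\qquad l_s\le2l_o .
$$

The lower bound is a parameter count of the kind used in [5].

**Lemma 5.1.** *For every $n$ and every constraint system with $m\ge1$, we have $l_s(\mathcal L)\ge\phi(d/N)\,n^2$.*

**Proof.** We may assume $d\ge1$. Put $\beta=d/N$ and $M=2N+1$, so that $M>n^2$.

The form represented by a split tuple depends linearly on two Gram matrices, namely the sums of $H_i\otimes H_i$ over its symmetric and over its skew-symmetric members. These are positive semidefinite matrices of orders $N$ and $N-n$. The pairs of ranks $(p,q)$ with $p+q=l$ form a semialgebraic set of dimension

$$
pN-\binom p2+q(N-n)-\binom q2\le\frac12\Big(lM-\frac{l^2}2\Big).
$$

Suppose that $l<\phi(\beta)M$. Since $\phi(\beta)-\phi(\beta)^2/2=\beta^2/4$, we obtain

$$
lM-\frac{l^2}2<\frac{M^2\beta^2}4=d^2+d\,\frac{d(4N+1)}{4N^2}\le d(d+1),
$$

where the last step uses $d\le N-1$. So the forms with a split representation of fewer than $\phi(\beta)M$ terms lie in finitely many semialgebraic sets of dimension less than $d(d+1)/2$. They cannot fill the cone of positive semidefinite forms on $\mathcal L$. ∎

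**Theorem 5.2.** *For every $\varepsilon>0$, the following holds for all sufficiently large $n$. If $\Omega$ is self-adjoint and $A\succ0$, then for all sufficiently large $t$,*

$$
\Omega(X)+t(A\bullet X)A=\sum_iH_i^TXH_i,\qquad X\in\mathbf S^n,
$$

*for a split tuple of type $(p,q)$ with $p,q\le(\gamma+\varepsilon)n^2/2$. In particular, for every bounded feasible set,*

$$
l_a(\mathcal L)\le(\gamma+\varepsilon)n^2,\qquad l_o(\mathcal L)\le\tfrac12(\gamma+\varepsilon)n^2 .
$$

**Proof.** Apply Lemma 4.4 with $\alpha=0$, so that $\mathcal W=\{0\}$. Lemma 4.5 with $f=f_\Omega$ gives the first claim.

If the feasible set is bounded, take $A\succ0$ in $\mathcal A$ and extend the given form on $\mathcal L$ to a self-adjoint positive semidefinite $\Omega$. The added term vanishes on $\mathcal L$ and preserves semidefiniteness, so the representation is admissible. The bound on $l_o$ follows from Lemma 2.2. ∎

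**Corollary 5.3.** *For any sequence of problems with bounded feasible sets, $n\to\infty$ and $m=o(n^2)$,*

$$
l_a=(\gamma+o(1))n^2,\qquad l_s=(\gamma+o(1))n^2,\qquad l_o=(\gamma/2+o(1))n^2 .
$$

*This applies, in particular, to the constraints $X_{ii}=1$ of the nearest correlation matrix problem.*

**Proof.** Boundedness implies $m\ge1$, and $d/N\to1$. Combine Lemma 5.1 and Theorem 5.2. ∎

The lower bound of Lemma 5.1 is asymptotically attained for every number of constraints.

**Theorem 5.4.** *For every $\varepsilon>0$, the following holds for all sufficiently large $n$. Let $1\le m\le N$, $\beta=1-m/N$ and $A_1\succ0$. Then for all $(A_2,\dots,A_m)$ outside a proper algebraic subset of $(\mathbf S^n)^{m-1}$,*

$$
\phi(\beta)n^2\le l_s(\mathcal L)\le2l_o(\mathcal L)\le(\phi(\beta)+\varepsilon)n^2 .
$$

**Proof.** Only the last inequality remains to be shown. Fix an integer $J\ge3/\varepsilon$. Let $\alpha$ be the largest number in $\{0,1/J,\dots,(J-1)/J\}$ such that $\alpha=0$ or $\alpha+1/J\le m/N$. Then $1-\alpha\le\beta+2/J$. Since $0\le\phi'\le1$ on $[0,1]$, we have $\phi(1-\alpha)\le\phi(\beta)+2/J$.

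Apply Lemma 4.4 to $\alpha$ and $A=A_1$, with accuracy $1/(2J)$. Only $J$ values of $\alpha$ occur, so the required size of $n$ does not depend on $m$. We obtain a split tuple $H^0$ with $p,q\le(\phi(\beta)+\varepsilon)n^2/2$, and a subspace $\mathcal W$.

We claim that $\dim\mathcal W\le m-1$. This is clear for $\alpha=0$. Otherwise, for $N\ge2J$,

$$
\dim\mathcal W\le\Big(\alpha+\frac1{2J}\Big)N\le m-\frac N{2J}\le m-1 .
$$

Consequently, the condition

$$
\mathcal I(H^0)+\mathcal J(\mathrm{span}\{A_2,\dots,A_m\})=\mathcal B
$$

holds for some $(A_2,\dots,A_m)$. It is the surjectivity of a linear map whose entries are polynomials in these matrices. Hence it holds outside a proper algebraic subset, which we enlarge to contain the tuples for which $A_1,\dots,A_m$ are dependent.

For the remaining tuples, extend any quadratic form $Q$ on $\mathcal L$ to a self-adjoint operator $\Omega$. Lemma 4.5 gives a split tuple of type $(p,q)$ with

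$$
f_\Omega-\sum_iH_i(u,v)^2\in\mathcal J(\mathcal A),
$$

because $A_1[u]A_1[v]\in\mathcal J(\mathcal A)$. This tuple represents $Q$. By Lemma 2.2, $l_o\le\max\{p,q\}$. ∎

The construction also gives a sharp statement with no symmetry condition on the form or on the squares.

**Corollary 5.5.** *Let $0<\varepsilon<\gamma$ and let $n$ be sufficiently large. For every $f\in\mathcal B$, the form $f+t|u|^2|v|^2$ is a sum of at most $(\gamma+\varepsilon)n^2$ squares of real bilinear forms for all large $t$. For some $f\in\mathcal B$, it is not a sum of at most $(\gamma-\varepsilon)n^2$ squares for any $t$.*

**Proof.** Take $H^0$ from Lemma 4.4 with $\alpha=0$ and $A=E$, and let the $H_i$ vary over all matrices. By (5), the map $H\mapsto\sum_iH_i(u,v)^2$ into $\mathcal B$ has surjective derivative at $H^0$. The first claim follows as in Lemma 4.5.

For $l\le(\gamma-\varepsilon)n^2$, the forms $f$ for which some shift is a sum of $l$ squares make up a semialgebraic set of dimension at most $ln^2-\binom l2+1$. Since $\gamma-\gamma^2/2=1/4$, this is less than $n^4/4\le\dim\mathcal B$ for large $n$. ∎

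## 6. Concluding remarks

We have examined assumption (1) as a condition on CQSDO problems, allowing the equality constraints to be used in rewriting the objective. The findings are as follows. (1) Whether the assumption excludes a convex objective is decided by the test of Theorem 3.1, and it excludes none when the feasible set is bounded. (2) In that case about $0.293\,n^2$ self-adjoint terms suffice, and with $o(n^2)$ constraints the constant cannot be lowered. (3) With one positive definite and otherwise generic constraint matrices, the sharp constant for split representations is $\phi(\beta)$.

Three points remain open. First, one may require the Kraus sum to be self-adjoint without requiring this of each term. For bounded feasible sets with $m=o(n^2)$, our results place the constant for that variant between $\gamma/2$ and $\gamma$, and we have not determined it. Second, the operators in Theorem 5.4 are semidefinite on $\mathcal L$, which suffices for Lemma 2.1, but we do not know whether they can be made semidefinite on $\mathbf S^n$ at the same cost. Third, the error terms in our upper bounds decay slowly, and we claim no computational saving for moderate $n$.
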